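# NEAREST PAIRS OF BASES UNDER A RANDOM CORRESPONDENCE, AND THE CAVITY FORMULA FOR LIPSCHITZ CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the minimum of the sum of two convex functions whose variables are matched by a uniformly random permutation. The functions are defined on $[-1,1]^n$ and are 1-Lipschitz in each variable. No sparsity, separability or symmetry is assumed. With high probability, and up to an error $O(n^{-1/14})$ per variable, the following hold.

(1) The minimum depends on each function only through its expected minimum under independent, identically distributed perturbations of the single variables.

(2) The minimum is given by the cavity (Bethe) formula at a suitable solution of the cavity equations. Every solution satisfying a transversality condition is suitable.

For two polymatroids with singleton ranks at most one, this evaluates the parametric intersection problem that defines the universal pair of bases. If the components of the bases are bounded away from zero, it also gives the $f$-divergence of the nearest pair.

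## 1. Introduction

Consider a capacitated network with $n$ sources and $n$ sinks. The supply vectors of its maximum flows are the bases of one polymatroid, and the demand vectors are the bases of another (N. Megiddo [13]). Once the sources are paired with the sinks, one may ask how near supply can be to demand. K. Murota [15] studied this question for two polymatroids $(E,\rho_1)$ and $(E,\rho_2)$, with base polyhedra $B(\rho_1)$ and $B(\rho_2)$, and for the divergence

$$D(x,y)=\sum_{e\in E}x(e)\,f\!\left(\frac{y(e)}{x(e)}\right),$$

where $f$ is smooth and strictly convex on $(0,\infty)$. He proved that, when all bases are positive, the minimizers of $D$ over $B(\rho_1)\times B(\rho_2)$ are the *universal pairs* of [16]. These are the pairs for which $(1-t)x\wedge ty$ is a maximum common independent vector of $(1-t)\rho_1$ and $t\rho_2$ for all $0<t<1$. A statistical counterpart is the theorem of Huber and Strassen [10].

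The least divergence depends on the two polymatroids and also on the correspondence between their ground sets. We ask what it is for a typical correspondence, and whether it can then be found by examining each polymatroid alone. Let $\pi$ be a uniformly random permutation of $E$, and put $\rho_2^\pi(S)=\rho_2(\pi^{-1}(S))$.

**Problem R1**: Evaluate $\min\{D(x,y)\mid x\in B(\rho_1),\ y\in B(\rho_2^\pi)\}$.

Through the universal pair and the Lovász extension, this reduces to instances of a much more general question.

**Problem R2**: Given convex functions $F$ and $G$ on $[-1,1]^E$, 1-Lipschitz in each variable, evaluate $\min_x\,[F(x)+G(x\circ\pi)]$.

When $F$ and $G$ are direct sums of small pieces, R2 is a problem on a sparse, locally tree-like random graph, and the cavity method [14] predicts its value. The prediction has been proved for matchings [7], balanced loads [3] and capacitated allocations [11]. The last result, due to Leconte, Lelarge and Massoulié, is an infimum over the solutions of a distributional equation, and it is the closest predecessor of Theorem 2 below. Hessler and Wästlund [9] treat polymatroid constraints on both sides of a complete bipartite graph with independent exponential costs.

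Two other lines of work show that objects in random position interact only through simple invariants of each. For convex cones under a random *rotation*, the invariant is the statistical dimension [2]. For *matrices* under a random permutation, the corresponding statement is asymptotic freeness over the diagonal [4].

This paper solves R2 up to an additive error $O(n^{13/14})$, where $n=|E|$. It then solves R1 for polymatroids whose bases have components in a fixed interval $[\gamma,1]$ with $\gamma>0$. In R2 every variable may interact with every other, so there is no tree in the problem. The main step shows that the value per variable hardly changes when both functions are duplicated and all the variables are matched afresh. Repeated duplication then produces the tree.

## 2. Results

Put $I=[-1,1]$ and $n=|E|$. We write $x(S)=\sum_{e\in S}x(e)$, and $\chi_e$ for the unit vector of $e$. The constant $C$ and the constants in $O(\cdot)$ are absolute.

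Let $\mathcal C(E)$ be the set of convex functions $F:I^E\to\mathbf R$ with $|F(x)-F(x')|\le\|x-x'\|_1$. For $F,G\in\mathcal C(E)$ put

$$M(\pi)=\frac1n\min_{x\in I^E}[F(x)+G(x\circ\pi)],\qquad m(F,G)=\mathbf E\,M(\pi).$$

We denote by $F^k$ the sum of $k$ copies of $F$ on disjoint sets of variables. Thus $m(F^k,G^k)$ refers to a uniform permutation of all $kn$ variables.

Let $\mathcal K$ be the set of convex 1-Lipschitz functions $c$ on $I$ with $c(0)=0$, under the uniform norm. Let $\mathcal P$ be the set of probability measures on $\mathcal K$, under weak convergence. Both spaces are compact. For $\mu\in\mathcal P$, let $c=(c_e\mid e\in E)$ be independent with law $\mu$. The *transform* of $F$ is

$$\Phi_F(\mu)=\frac1n\,\mathbf E\min_{x\in I^E}\Big[F(x)+\sum_{e}c_e(x(e))\Big].$$

The *cavity function* $F^c_e\in\mathcal K$ is

$$s\mapsto\min\Big\{F(x)+\sum_{e'\ne e}c_{e'}(x(e'))\ \Big|\ x\in I^E,\ x(e)=s\Big\},$$

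with its value at $0$ subtracted. Let $T_F\mu$ be the law of $F_e^c$ when $e$ is also chosen uniformly. A *solution* is a pair $(\mu,\nu)\in\mathcal P^2$ satisfying the cavity equations

$$\nu=T_F\mu,\qquad \mu=T_G\nu. \tag{2.1}$$

With independent $c\sim\mu$ and $d\sim\nu$, its *value* is

$$\Gamma(\mu,\nu)=\Phi_F(\mu)+\Phi_G(\nu)-\mathbf E\min_{s\in I}\,[c(s)+d(s)].$$

This value does not depend on how the additive constants of $c$ and $d$ are normalized.

Conjugates are taken on the cube: $F^*(y)=\max_{x\in I^E}[x\cdot y-F(x)]$ for $y\in I^E$. A solution is *transversal* if, almost surely, each of $c(s)+d(s)$ and $c^*(-s)+d^*(s)$ has a unique minimizer $s\in I$.

**Theorem 1.** *For $F,G\in\mathcal C(E)$ the limit $V(F,G)=\lim_{k\to\infty}m(F^k,G^k)$ exists and has the following properties.*

(a) *For all $\eta>0$,*
$$\Pr\{|M(\pi)-V(F,G)|>Cn^{-1/14}+\eta\}\le2e^{-n\eta^2/32}.$$

(b) *For every nonempty finite set $E'$ and all $F',G'\in\mathcal C(E')$,*
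$$V(F,G)-V(F',G')\le\sup_{\mathcal P}(\Phi_F-\Phi_{F'})+\sup_{\mathcal P}(\Phi_G-\Phi_{G'}).$$
*In particular, $V(F,G)$ is determined by $\Phi_F$ and $\Phi_G$.*

(c) *$V(F,G)=\Gamma(\mu,\nu)$ for at least one solution, and for every transversal solution. Moreover, $(F,G)$ is a uniform limit of pairs in $\mathcal C(E)$ all of whose solutions are transversal.*

(d) *If $F$ and $G$ are also submodular on the lattice $I^E$, then $V(F,G)$ is the minimum of $\Gamma$ over all solutions.*

Several ingredients of the proof have precedents. Passing from a tree to a finite instance by conditional expectations goes back to Aldous [1]. Interpolation one edge at a time is used in [6] and [17], where it relies on a sign condition that we do not assume. Small perturbations are used to force concentration in log-concave models in [5]. The device that handles arbitrary convex functions here is (2.7): it expresses the effect of identifying two variables through linear terms, which can be hidden among many others of the same kind.

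**Proof:** We use four standard facts.

(i) By the Lipschitz condition,
$$nM(\pi)=\min_{x,z}\Big[F(x)+G(z)+\sum_e|x(\pi(e))-z(e)|\Big].$$

(ii) Every $F\in\mathcal C(E)$ has a subgradient in $I^E$ at each point of the cube. Hence conjugation is an involution of $\mathcal C(E)$, and it preserves uniform distances. The minimax theorem gives
$$\min_x[F(x)+G(x)]=-\min_y[F^*(y)+G^*(-y)].$$

(iii) Let $H(z)-\frac\delta2\|z\|_2^2$ be continuous and convex on a cube, and let $z^0$ minimize $H$. Let $u$ be $L$-Lipschitz in the Euclidean norm, not necessarily convex. Since $H(z)\ge H(z^0)+\frac\delta2\|z-z^0\|_2^2$, we have
$$-\frac{L^2}{2\delta}\le\min(H+u)-H(z^0)-u(z^0)\le0,$$
and every minimizer of $H+u$ is within Euclidean distance $2L/\delta$ of $z^0$.

(iv) Let $h$ be a function of one or more independent uniform permutations, of $N$ points in all, that changes by at most $b$ under a transposition. Azuma's inequality [12] gives $\Pr\{|h-\mathbf Eh|>s\}\le2\exp(-s^2/(2b^2N))$. Hence $\mathbf E|h-\mathbf Eh|=O(b\sqrt N)$.

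**Existence of $V$, (c) and (d):** Let $\sigma(c,d)$ be the least minimizer of $c+d$. For independent $c_e\sim\mu$ and $d_e\sim\nu$ put
$$X(e)=\sigma(c_e,F_e^c),\qquad Z(e)=\sigma(G_e^d,d_e).$$
Call a solution *consistent* if, almost surely, $X$ minimizes $F+\sum c_e$ and $Z$ minimizes $G+\sum d_e$. We first show that

$$\limsup_{k\to\infty}m(F^k,G^k)\le\Gamma(\mu,\nu)\quad\text{for every consistent solution.} \tag{2.2}$$

For uniform $e$, both $(c_e,F^c_e)$ and $(G^d_e,d_e)$ have law $\mu\otimes\nu$. The contributions of $c$ and $d$ to $\Gamma$ therefore cancel, and

$$n\Gamma(\mu,\nu)=\mathbf EF(X)+\mathbf EG(Z). \tag{2.3}$$

A permutation of the $kn$ variables defines an $n$-regular bipartite multigraph with $k$ $F$-nodes and $k$ $G$-nodes. At each node the ends of the edges are labelled by $E$. As $k\to\infty$, a ball of fixed radius about a random node or edge is a tree with probability tending to one. In the limit law, each node reached from the centre is entered through an independent uniform label.

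On this tree we define messages along directed edges. A message of depth $0$ is an independent sample of $\nu$ if it leaves an $F$-node, and of $\mu$ if it leaves a $G$-node. The message of depth $r+1$ leaving an $F$-node through label $e$ is $F_e^c$, where $c$ consists of the messages of depth $r$ entering through the other labels. The rule at $G$-nodes is the same with $G$.

Fix an edge. Let $\nu_r$ and $\mu_r$ be the conditional laws, given the labels, of the messages of depth $r$ sent along it by its $F$-end and its $G$-end. Each depends only on the entry labels of the first $r$ generations on its own side. By (2.1), averaging over the entry labels of generation $r+1$ turns the depth-one messages of that generation into independent messages of depth zero. Thus $(\nu_r)$ and $(\mu_r)$ are independent measure-valued martingales. Put
$$\xi_{r,r'}=\iint\sigma(c,d)\,d\nu_r(d)\,d\mu_{r'}(c).$$
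The sequences $\xi_{0,0},\xi_{1,0},\xi_{1,1},\xi_{2,1},\ldots$ and $\xi_{0,0},\xi_{0,1},\xi_{1,1},\xi_{1,2},\ldots$ are bounded martingales with a common subsequence. Hence

$$\mathbf E|\xi_{r+1,r}-\xi_{r,r+1}|\to0\qquad(r\to\infty). \tag{2.4}$$

At an $F$-node, form $X$ from the entering messages of depth $r$, and assign to the node the conditional mean of $X$ given the labels. Its component on each incident edge is the number $\xi_{r+1,r}$ of that edge. Unconditionally, the entering messages are independent with law $\mu$. By Jensen's inequality, the expected value of $F$ at the assigned vector is therefore at most $\mathbf EF(X)$. Treat the $G$-nodes likewise; their components are $\xi_{r,r+1}$.

Use these vectors in the finite graph, assigning $0$ to the nodes whose ball of radius $r+1$ is not a tree. By (i) and (2.3),
$$\limsup_k m(F^k,G^k)\le\Gamma(\mu,\nu)+\mathbf E|\xi_{r+1,r}-\xi_{r,r+1}|.$$
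Now (2.4) proves (2.2).

The minimizers of $c_e+F_e^c$ are exactly the $e$-components of the minimizers of $F+\sum c_{e'}$, and similarly for $G$. Consequently a solution is consistent if $c+d$ almost surely has a unique minimizer. If $F$ and $G$ are submodular, every solution is consistent, since each set of minimizers is a compact sublattice and has a least element.

For the opposite bound we pass to conjugates. Put $F^\circ(y)=F^*(y)$ and $G^\circ(y)=G^*(-y)$. Put also $d^\circ(s)=d^*(s)$ and $c^\circ(s)=c^*(-s)$, normalized to vanish at $0$. The minimax theorem gives, up to an additive constant,
$$(F_e^c)^*(s)=\min\Big\{F^*(y)+\sum_{e'\ne e}c_{e'}^*(-y(e'))\ \Big|\ y\in I^E,\ y(e)=s\Big\},$$
and similarly for $G$. Hence the laws of $c^\circ$ and $d^\circ$ form a solution for $(F^\circ,G^\circ)$. By (ii), this passage changes the sign of $\Gamma$ and of every $m(F^k,G^k)$. If $(\mu,\nu)$ is transversal, (2.2) applies to both solutions, so $m(F^k,G^k)\to\Gamma(\mu,\nu)$.

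For general $F$ and $G$, and $0<\varepsilon<1$, define members of $\mathcal C(E)$ by
$$F_\varepsilon=(1-\varepsilon)F+\tfrac\varepsilon2\|\cdot\|_2^2,\qquad G_\varepsilon=\big((1-\varepsilon)G^*+\tfrac\varepsilon2\|\cdot\|_2^2\big)^*.$$
The cavity functions of $F_\varepsilon$ and of $G_\varepsilon^\circ$ are strictly convex, so every solution for $(F_\varepsilon,G_\varepsilon)$ is transversal. Both $T_F\mu$ and $\Phi_F(\mu)$ are jointly continuous in $(F,\mu)$. The Schauder–Tychonoff theorem, applied to $T_{G_\varepsilon}T_{F_\varepsilon}$ on $\mathcal P$, thus provides a solution $(\mu_\varepsilon,\nu_\varepsilon)$.

As $\varepsilon\to0$, we have $F_\varepsilon\to F$ and $G_\varepsilon\to G$ uniformly, and so $m(F_\varepsilon^k,G_\varepsilon^k)\to m(F^k,G^k)$ uniformly in $k$. Hence $V(F,G)$ exists, and any limit point of $(\mu_\varepsilon,\nu_\varepsilon)$ is a solution for $(F,G)$ of value $V(F,G)$. This proves (c), and (d) follows from (c) and (2.2).

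**(a):** It suffices to prove

$$m(F^2,G^2)=m(F,G)+O(n^{-1/14}). \tag{2.5}$$

Indeed, applying (2.5) to $F^{2^j},G^{2^j}$ and summing over $j\ge0$ gives $m(F,G)=V(F,G)+O(n^{-1/14})$. Then (a) follows from (i) and (iv) with $b=4$.

By (i), both terms $m$ in (2.5) are within $2$ of $(\min F+\min G)/n$, so we may assume that $n$ is large. Put
$$\delta=1/\lfloor n^{1/14}\rfloor,\qquad\Theta=I\cap\delta\mathbf Z,\qquad\ell=\lceil\delta^2n\rceil,\qquad N=n-|\Theta|\ell.$$
Then $n-N=O(\delta n)$, $\sqrt n/\ell\le\delta^5$ and $\delta^{-1}\ell^{-1/2}\le\delta$.

*Configurations.* Take four copies $E_1^+,E_2^+,E_1^-,E_2^-$ of $E$, called blocks, with a variable $z_a\in I$ for each element $a$. A *wire* is a term $|z_a-z_b|$ with $a$ in a plus block and $b$ in a minus block. A *probe of strength* $\theta$ is a term $\theta z_a$. A *configuration* $\omega$ is a set of wires and probes that uses each element at most once. Put
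$$H_\omega(z)=\sum_{i=1,2}\big[F(z|E_i^+)+G(z|E_i^-)\big]+\tfrac\delta2\|z\|_2^2+(\text{the terms of }\omega),$$
and let $z^\omega$ be its minimizer. By (iii), adding a wire or a probe moves $z^\omega$ by $O(1/\delta)$ in the Euclidean norm.

Let $w=(w_{ij})$ be a nonnegative integer $2\times2$ matrix with row and column sums at most $N$. We write $\mathbf E_w$ for the average over the configurations with $w_{ij}$ wires between $E_i^+$ and $E_j^-$, and with exactly $\ell$ probes of each strength $\theta\in\Theta$ in each block. The elements of $E_i^\pm$ with probes of strength $\theta$ form the set $E_i^\pm(\theta)$. Put
$$W(w)=\mathbf E_w\min H_\omega,\qquad w^{(p)}=\begin{pmatrix}N-p&p\\p&N-p\end{pmatrix}\quad(0\le p\le N).$$
We shall show that

$$W(w^{(p+1)})-W(w^{(p)})=O(\delta)\qquad(0\le p<N). \tag{2.6}$$

This implies (2.5), as follows. Take a uniform complete wiring, conditioned on having $q$ wires between $E_1^+$ and $E_2^-$. Delete $O(\delta n)$ random wires so as to leave the counts $w^{(p)}$ with $p=\min(q,N)$. Place the probes at random on the freed elements and add the quadratic term. These steps change the minimum by $O(\delta n)$. By (2.6), the conditional expected minimum is thus $W(w^{(0)})+O(\delta n)$ for every $q$. For $q=0$ it equals $2n\,m(F,G)$, and its mean over the random $q$ is $2n\,m(F^2,G^2)$.

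*The effect of one wire.* Suppose that row $i$ and column $j$ of $w$ have sums less than $N$. Choose $\omega$ uniformly, and then choose unused elements $a\in E_i^+$ and $b\in E_j^-$ uniformly. Adding the wire $(a,b)$ gives a uniform configuration for $w+1_{ij}$, where $1_{ij}$ is the matrix unit.

The function $g(\theta)=\min_z[H_\omega(z)+\theta(z_a-z_b)]$ is concave and differentiable, and $g'(\theta)$ is the value of $z_a-z_b$ at the unique minimizer. By the minimax theorem, the wire raises the minimum by

$$\max_I g-g(0)=\int_{-1}^1\big(\operatorname{sgn}\theta\cdot g'(\theta)\big)^+d\theta=\delta\sum_{\theta\in\Theta}\big(\operatorname{sgn}\theta\cdot g'(\theta)\big)^++O(\delta). \tag{2.7}$$

Here we used that $g'$ is nonincreasing and $|g'|\le2$.

Fix $\theta\in\Theta$. Let $\omega'$ be $\omega$ with added probes of strength $\theta$ at $a$ and $-\theta$ at $b$, so that $g'(\theta)=z_a^{\omega'}-z_b^{\omega'}$. Given $\omega'$, the pair $(a,b)$ is uniform among the $(\ell+1)^2$ pairs of probes of these strengths in these blocks. In expectation, the $\theta$-term of (2.7) may therefore be replaced by its average over all those pairs.

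Omitting $a$ and $b$ from this average changes it by $O(1/\ell)$. The remaining average is an $O(\ell^{-1/2})$-Lipschitz function of $z$ in the Euclidean norm, so replacing $z^{\omega'}$ by $z^\omega$ changes it by $O(\delta^{-1}\ell^{-1/2})$. Consequently

$$W(w+1_{ij})-W(w)=\mathbf E_wJ_{ij}+O(\delta), \tag{2.8}$$

where
$$J_{ij}(\omega)=\frac{\delta}{\ell^2}\sum_{\theta\in\Theta}\ \sum_{a\in E_i^+(\theta)}\ \sum_{b\in E_j^-(-\theta)}\big(\operatorname{sgn}\theta\cdot(z_a^\omega-z_b^\omega)\big)^+.$$
The same Lipschitz bound shows that adding one wire to $\omega$ changes each $J_{ij}$ by $O(\delta)$.

From now on let $w=w^{(p)}-1_{11}-1_{22}$, so that $w^{(p+1)}=w+1_{12}+1_{21}$. Four applications of (2.8) give

$$W(w^{(p)})-W(w^{(p+1)})=\mathbf E_w[(J_{11}-J_{21})+(J_{22}-J_{12})]+O(\delta). \tag{2.9}$$

Let $Q_i^\theta$ be the empirical distribution function of $(z_a^\omega\mid a\in E_i^+(\theta))$. Each summand of $J_{ij}$ is 1-Lipschitz in $z_a$, whence

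$$|J_{1j}-J_{2j}|\le\delta\sum_{\theta\in\Theta}\int_I|Q_1^\theta(s)-Q_2^\theta(s)|\,ds. \tag{2.10}$$

*The two plus blocks behave alike.* Fix $\theta$ and a $\delta^{-1}$-Lipschitz function $\psi:I\to[0,1]$. Put
$$u_\omega(z)=\sum_{a\in E_1^+(\theta)}\psi(z_a)-\sum_{a\in E_2^+(\theta)}\psi(z_a),\qquad h_\pm=\min(H_\omega\pm\delta^4u_\omega).$$
The function $\delta^4u_\omega$ is $\delta^3\sqrt{2\ell}$-Lipschitz. By (iii),
$$|h_+-h_--2\delta^4u_\omega(z^\omega)|\le\delta^5\ell.$$

Exchanging the indices $1$ and $2$ on both sides preserves the law of $\omega$ and exchanges $h_+$ with $h_-$. Thus $\mathbf E_wh_+=\mathbf E_wh_-$. Moreover, $\omega$ arises from a fixed configuration by independent uniform permutations of the four blocks, and a transposition changes $h_\pm$ by $O(1)$. By (iv), $\mathbf E_w|h_+-h_-|=O(\sqrt n)$. It follows that
$$\frac1\ell\,\mathbf E_w|u_\omega(z^\omega)|=O\Big(\frac{\sqrt n}{\delta^4\ell}+\delta\Big)=O(\delta).$$

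For $s\in I$, apply this to $\psi(z)=\delta^{-1}\int_s^{s+\delta}\mathbf 1\{z\le r\}\,dr$. The mean of $\psi(z_a^\omega)$ over $E_i^+(\theta)$ lies between $Q_i^\theta(s)$ and $Q_i^\theta(s+\delta)$. As a function of $s$, it is therefore within $\delta$ of $Q_i^\theta$ in $L^1(I)$. Integrating over $s$ gives $\mathbf E_w\int_I|Q_1^\theta-Q_2^\theta|=O(\delta)$. With (2.9) and (2.10), this proves (2.6).

**(b):** We have $V(F^j,G^j)=V(F,G)$ and $\Phi_{F^j}=\Phi_F$, so we may assume $E'=E$. Since $V$ is symmetric, it is enough to treat $G'=G$.

Fix $\delta$ with $1/\delta$ a positive integer, and put $\Theta=I\cap\delta\mathbf Z$. For large $k$ put $\ell=\lfloor\sqrt k\rfloor$ and $k'=k-(|\Theta|+1)\ell$. Among the $kn$ variables of $G^k$, choose uniformly $\ell$ probes of each strength in $\Theta$ and injections $\iota_1,\ldots,\iota_{k'}$ of $E$, all on disjoint sets of variables. The expected minimum of
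$$G^k(z)+\tfrac\delta2\|z\|_2^2+(\text{the probes})+\sum_{j=1}^{k'}F(z\circ\iota_j)$$
is $kn\,(V(F,G)+O(\delta)+o(1))$ as $k\to\infty$, and likewise for $F'$. We replace $F$ by $F'$ one term at a time. It suffices to show that each replacement lowers the expected minimum by at most

$$n\sup(\Phi_F-\Phi_{F'})+O(n\delta)+o(1), \tag{2.11}$$

uniformly over the steps.

Let $H$ be the objective without the term being replaced, and let $\iota$ be the injection of that term. Given everything else, $\iota$ is a uniform injection into the set $U$ of unused variables, and $|U|\ge\ell$. For $y\in I^E$ put
$$g(y)=\min_z[H(z)+y\cdot(z\circ\iota)]-\min H,$$
and let $z(y)$ be the minimizer. We claim that

$$\mathbf E\sup_{y\in I^E}\Big|g(y)-\sum_eg(y(e)\chi_e)\Big|\le O(n\delta)+o(1). \tag{2.12}$$

Restricting $y$ to $\Theta^E$ costs $O(n\delta)$. Switch on the components of $y$ one at a time. The increment of $g$ due to $e$ is $\int_0^{y(e)}z_{\iota(e)}(y'+\theta\chi_e)\,d\theta$, where $y'\in\Theta^E$ consists of the earlier components and $y'(e)=0$. The same integral with $y'=0$ is $g(y(e)\chi_e)$. Both integrands are monotone and bounded by $1$, so each integral is within $O(\delta)$ of its Riemann sum over $\Theta$. The supremum in (2.12) is thus at most $O(n\delta)$ plus the sum of the quantities
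$$|z_{\iota(e)}(y'+\theta\chi_e)-z_{\iota(e)}(\theta\chi_e)|$$
over a set of triples $(e,y',\theta)$ that does not depend on $k$.

For one such triple, regard $\iota(e)$ as an additional probe of strength $\theta$. Condition on the resulting sets of probes, on the other injections, and on $\iota$ restricted to $E-e$. The two minimizers are then determined, and by (iii) they are within distance $2\sqrt n/\delta$ of each other. The element $\iota(e)$ is still uniform among $\ell+1$ probes. Hence the quantity has expectation at most $2\sqrt n/(\delta\sqrt\ell)=o(1)$. This proves (2.12).

For $b\in U$ put $c_b(s)=\min_z[H(z)+|z_b-s|]-\min H$. This function is convex and 1-Lipschitz, and $\min_s[c_{\iota(e)}(s)+\theta s]=g(\theta\chi_e)$ for $\theta\in I$. By (ii) and the minimax theorem,
$$\min_z[H(z)+F(z\circ\iota)]-\min H=\max_y\,[g(y)-F^*(y)],$$
$$\min_x\Big[F(x)+\sum_ec_{\iota(e)}(x(e))\Big]=\max_y\Big[\sum_eg(y(e)\chi_e)-F^*(y)\Big].$$
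By (2.12), the two left sides differ in expectation by at most $O(n\delta)+o(1)$. The same holds for $F'$.

Given everything but $\iota$, the family $(c_{\iota(e)})$ is within total variation distance $n^2/\ell$ of an independent sample from the empirical law of $(c_b\mid b\in U)$. The constants $c_b(0)$ cancel when $F$ is compared with $F'$. This gives (2.11). $\square$

For polymatroids the cavity functions can be replaced by numbers. Let $\rho$ be a polymatroid rank function with $\rho(\{e\})\le1$ for all $e$, and let $P(\rho)$ be its set of independent vectors. For $u\in[0,1]^E$ put
$$\hat\rho(u)=\max\{x(E)\mid x\in P(\rho),\ x\le u\}=\min_{S\subseteq E}[\rho(S)+u(E-S)].$$
Let the $u(e)$ be independent with a law $\alpha$ on $[0,1]$, and put $R_\rho(\alpha)=\mathbf E\hat\rho(u)/n$. Let $\tau_\rho\alpha$ be the law of the increase in $\hat\rho(u)$ when a uniformly chosen component is changed from $0$ to $1$. For two such rank functions define

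$$\Lambda(\rho_1,\rho_2)=\min\{R_{\rho_1}(\alpha)+R_{\rho_2}(\beta)-\mathbf E\min(u,v)\ \mid\ \beta=\tau_{\rho_1}\alpha,\ \alpha=\tau_{\rho_2}\beta\}, \tag{2.13}$$

where now $u\sim\alpha$ and $v\sim\beta$ are independent numbers.

**Theorem 2.** *Let $(E,\rho_1)$ and $(E,\rho_2)$ be polymatroids with singleton ranks at most one. Then the minimum in (2.13) exists. Put $\Lambda(t)=\Lambda((1-t)\rho_1,t\rho_2)$. With probability at least $1-e^{-\sqrt n}$ both of the following hold.*

(a) *For all $t\in[0,1]$,*
$$\Big|\frac1n\max\{z(E)\mid z\in P((1-t)\rho_1)\cap P(t\rho_2^\pi)\}-\Lambda(t)\Big|\le Cn^{-1/14}.$$

(b) *Suppose that all components of all bases of $\rho_1$ and $\rho_2$ are at least $\gamma>0$. For any smooth strictly convex $f$, let $\varphi(t)=t f((1-t)/t)$ on $[\gamma/2,1-\gamma/2]$, continued to $[0,1]$ by its tangents. Then a nearest pair $(x,y)\in B(\rho_1)\times B(\rho_2^\pi)$ satisfies*
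$$\Big|\frac{D(x,y)-\varphi(1)\rho_1(E)-\varphi(0)\rho_2(E)}{n}+\int_0^1\varphi''(t)\Lambda(t)\,dt\Big|\le Cn^{-1/14}\int_0^1\varphi''(t)\,dt.$$

**Proof:** Put
$$F(x)=\int_I\rho_1(\{e\mid x(e)>s\})\,ds,\qquad G(x)=\int_I\rho_2(\{e\mid x(e)\le s\})\,ds.$$
These Lovász extensions are submodular and belong to $\mathcal C(E)$. By the polymatroid intersection theorem (see [8]),
$$\tfrac n2M(\pi)=\min_S[\rho_1(S)+\rho_2^\pi(E-S)]=\max\{z(E)\mid z\in P(\rho_1)\cap P(\rho_2^\pi)\}.$$
We show that $V(F,G)=2\Lambda(\rho_1,\rho_2)$.

Let $(\mu,\nu)$ be a solution for $(F,G)$. Since $F$ is nondecreasing and $G$ is nonincreasing, $d\sim\nu$ is nondecreasing and $c\sim\mu$ is nonincreasing. Using right derivatives, put $u^s=-c'(s)$ and $v^s=d'(s)$, with laws $\alpha_s$ and $\beta_s$. Normalize by $c(1)=d(-1)=0$. With $S_s=\{e\mid x(e)>s\}$ we have
$$F(x)+\sum_ec_e(x(e))=\int_I[\rho_1(S_s)+u^s(E-S_s)]\,ds.$$

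The least minimizer $S$ of $\rho_1(S)+u(E-S)$ is nondecreasing in $u\in\mathbf R^E$ [18], and $u^s$ is nonincreasing in $s$. The minimization can therefore be carried out level by level, and the minimum is $\int_I\hat\rho_1(u^s)\,ds$.

Minimization level by level remains possible under a constraint $x(e)=s_0$. To see this, replace $u^s(e)$ by $2$ for $s<s_0$ and by $-1$ for $s\ge s_0$; this forces $e$ into or out of $S_s$ as required. Hence the right derivative of $F_e^c$ at $s$ is
$$\min_{S\ni e}[\rho_1(S)+u^s(E-S)]-\min_{S\not\ni e}[\rho_1(S)+u^s(E-S-e)].$$
This is the increase in $\hat\rho_1(u^s)$ when component $e$ goes from $0$ to $1$. Thus $\beta_s=\tau_{\rho_1}\alpha_s$, and symmetrically $\alpha_s=\tau_{\rho_2}\beta_s$.

Write $\Gamma_0(\alpha,\beta)$ for the objective in (2.13). Since $\min(c+d)=\int_I\min(u^s,v^s)\,ds$, we obtain

$$\Gamma(\mu,\nu)=\int_I\Gamma_0(\alpha_s,\beta_s)\,ds. \tag{2.14}$$

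Conversely, by the same computation, any pair $(\alpha,\beta)$ admitted in (2.13) gives a solution with $c(s)=-us$ and $d(s)=vs$. Its value is $2\Gamma_0(\alpha,\beta)$, which is at least $V(F,G)$ by Theorem 1(d). Applying (2.14) to a solution of value $V(F,G)$ shows that equality holds for $(\alpha_s,\beta_s)$ for almost every $s$. So the minimum in (2.13) exists and equals $V(F,G)/2$.

(a): Denote the normalized maximum in (a) by $\Lambda_\pi(t)$. It is 1-Lipschitz in $t$ by the intersection theorem. So is $\Lambda(t)$, being a limit of expectations of such functions. Apply Theorem 1(a) at $t=0,1/n,\ldots,1$, with $\eta$ a large constant multiple of $n^{-1/14}$, and take a union bound.

(b): By Murota's theorem, $(x,y)$ is universal, so $[(1-t)x\wedge ty](E)=n\Lambda_\pi(t)$ for $0<t<1$. For $r\in[0,1]$, integration by parts gives
$$\varphi(r)=\varphi(1)r+\varphi(0)(1-r)-\int_0^1\min\{(1-t)r,\ t(1-r)\}\,\varphi''(t)\,dt.$$
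Substitute $r=x(e)/(x(e)+y(e))$, which lies in $[\gamma/2,1-\gamma/2]$. Multiplying by $x(e)+y(e)$ and summing over $e$, we obtain
$$D(x,y)=\varphi(1)\rho_1(E)+\varphi(0)\rho_2(E)-n\int_0^1\varphi''(t)\Lambda_\pi(t)\,dt.$$
Since $\varphi''\ge0$, (b) follows from (a). $\square$

## 3. Remarks

**Remark 1:** Theorem 1 gives a law of large numbers. Let $F_j,G_j\in\mathcal C(E_j)$ with $|E_j|\to\infty$, and suppose that $\Phi_{F_j}$ and $\Phi_{G_j}$ converge pointwise. Transforms are 1-Lipschitz for the Wasserstein distance on the compact space $\mathcal P$, so the convergence is uniform. By (a) and (b), $M(\pi)$ converges in probability to a constant determined by the two limits.

**Remark 2:** The transform cannot be replaced by a coarser invariant. Let $G(x)=\sum_ec_e(x(e))$, where the $c_e\in\mathcal K$ have empirical law $\mu$. The only solution is $(\mu,T_F\mu)$, and its value is $\Phi_F(\mu)$. Replacing $F$ by $F^k$ for arbitrary $k$, we recover $\Phi_F$ on a dense subset of $\mathcal P$ from the values of $V$.

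**Remark 3:** Let $K,L\subseteq I^E$ be nonempty closed convex sets, and let $F$ and $G$ be the $\ell_1$-distances to them. Then $nM(\pi)$ is the $\ell_1$-distance between $K$ and a randomly permuted copy of $L$, while
$$\Phi_F(\mu)=\frac1n\,\mathbf E\min_{x\in K}\sum_ec_e(x(e)).$$
This distance is thus determined, up to $O(n^{13/14})$, by separable convex programs over $K$ alone and over $L$ alone. It is an analogue, for the symmetric group, of the approximate kinematic formula in [2].

**Remark 4:** A solution that is not transversal may have the wrong value. Let $\rho_1=\rho_2$ be the rank function of a partition matroid with classes of size three and rank one. The Bernoulli laws $\alpha=\beta$ of mean $a=(3-\sqrt5)/2$ satisfy the equations in (2.13), because $a=(1-a)^2$. Their value is
$$\tfrac23\big(1-(1-a)^3\big)-a^2=0.363\ldots,$$
whereas $\Lambda(\rho_1,\rho_2)\le1/3$.

**Remark 5:** Convexity cannot be dropped, even for one of the two functions. For $F(x)=n-|x(E)|$ and $G(x)=|x(E)|$ we have $m(F,G)=1$. Taking $x=1$ on one copy of $E$ and $x=-1$ on the other shows that $m(F^2,G^2)=O(n^{-1/2})$, although duplication leaves the transforms unchanged.

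**Remark 6:** The exponent $1/14$ is not claimed to be best possible. The errors are additive, so Theorem 2 is informative only when the ranks are large compared with $n^{13/14}$.
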